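\documentclass{amsart}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}
\title[Maximal forbidden and minimal authorized sets]{The maximum number of maximal forbidden sets and of minimal authorized sets in a perfect secret sharing scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Both kinds of sets in the title generalize the minimal codewords of a linear code. We count them in perfect schemes on $n$ parties, linear or not, with share alphabets of size at most a fixed integer $q\ge2$. The maximum number of maximal forbidden sets is found within a factor $O(n)$, for every bound on the randomness of the dealer. The maximum number of minimal authorized sets, with unrestricted randomness, is $(2-1/q)^n$ within a factor $O(\sqrt n)$.
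\end{abstract}

\maketitle

\section{Introduction}
Take a secret sharing scheme with set of parties $E=\{1,\dots,n\}$. For each secret $s$, out of at least two, the dealer draws the shares from a distribution $p_s$ on a product $\Omega_1\times\dots\times\Omega_n$ of finite alphabets. A set of parties is {\bf authorized} if its shares determine $s$, and {\bf forbidden} if their distribution does not depend on $s$. All our schemes are {\bf perfect}: every set is authorized or forbidden. The {\bf randomness} of a scheme is the largest Shannon entropy of a $p_s$, in bits.

The standard example comes from a binary $[n+1,k+1]$ code $C$. The dealer picks a random codeword with the secret in a fixed coordinate, so the randomness is $k$. The minimal codewords of $C$ through that coordinate correspond to the complements of the maximal forbidden sets, and those of $C^\perp$ correspond to the minimal authorized sets \cite{Ma,AB}. Alahmadi, Aldred, dela Cruz, Sol\'e and Thomassen \cite{AADST1,AADST2} studied the largest number $M(n,k)$ of minimal codewords in a binary $[n,k]$ code. What becomes of their problem when the scheme need not come from a linear code?

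Among the schemes on $n$ parties with all $|\Omega_i|\le q$, let
\begin{itemize}
\item $F_q(n,k)$ be the largest number of maximal forbidden sets when the randomness is at most $k$;
\item $A_q(n)$ be the largest number of minimal authorized sets, and $A_q(n,w)$ the largest number of those of size $w$.
\end{itemize}
We write $q=\infty$ when the alphabets are unrestricted.

For linear codes, the literature has the trivial bound, the matroid bound \cite{DSL,AADST2} with a refinement in \cite{DK}, the Agrell bound \cite{A}, and the random coding lower bound \cite{AB}. For general schemes the closest results that we know concern $t$-out-of-$n$ thresholds with $1<t<n$. These require $q\ge n-t+2$, by Kilian and Nisan (see \cite{CCX}), and $q\ge t+1$, by Bogdanov, Guo and Komargodski \cite{BGK}.

We determine $F_q$ and $A_q$ up to polynomial factors. With logarithms to base $2$, put
$$\ell_m(\gamma)=\log\Big(1-\frac1m+m^{-\gamma}\Big),\qquad
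\mu_q(R)=\inf_{0\le\gamma\le1}\Big(\gamma R+\sup_{m\le q}\ell_m(\gamma)\Big),$$
where $m$ runs over positive integers. For every integer $q\ge2$ we find $b_q>0$ such that, for all $n\ge1$ and $k\ge0$,
\begin{equation}\label{mainF}
\frac{b_q}{n}\,2^{n\mu_q(k/n)}\le F_q(n,k)\le 2^{n\mu_q(k/n)},
\end{equation}
\begin{equation}\label{mainA}
\frac{b_q}{\sqrt n}\Big(2-\frac1q\Big)^n\le A_q(n)\le\Big(2-\frac1q\Big)^n .
\end{equation}
The upper bounds hold for secrets of any size, and the constructions share one bit. For unrestricted alphabets and fixed $R$ we get $F_\infty(n,Rn)=2^{n\mu_\infty(R)-o(n)}$.

Two consequences stand out. The rate $1/2$ of the Agrell bound, beyond which the trivial bound cannot be approached, becomes $\frac13\log3$ as soon as $q\ge3$. Moreover, linear schemes reach the exponent in \eqref{mainA} if and only if $q$ is a prime power. At certain rates they also miss the exponent of $F_\infty$, however large their shares.

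Section 2 proves the upper bounds and Section 3 the lower bounds. Section 4 gives some exact values, derives the two consequences, and tabulates $\mu_\infty$.

\section{Upper bounds}
Discarding all but two secrets changes neither the authorized nor the forbidden sets, so we take the secrets to be $0$ and $1$. For $T\subseteq E$ we write $\Omega_T=\prod_{i\in T}\Omega_i$ and denote by $x_T$ the restriction of $x$ to $T$. For a distribution $p$, the marginal probability of $x_T$ is $p(x_T)$, with $p(x_\emptyset)=1$.

We start from a pointwise form of the collision argument of Kilian and Nisan.

\begin{prop}\label{kraftF}
If $p_0(x)>0$ and $T\subseteq E$, then
$$\sum_{U\supseteq T}p_0(x_U)\le p_0(x_T),$$
where $U$ runs over maximal forbidden sets.
\end{prop}

\begin{proof}
The sum is empty unless $T$ is forbidden. Draw $y$ from $p_1$. For every forbidden set $U$, the event $y_U=x_U$ has probability $p_0(x_U)$. The union of two distinct maximal forbidden sets is authorized, so $y$ cannot agree with $x$ on it. Hence the events counted on the left are disjoint. All of them imply $y_T=x_T$.
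\end{proof}

To combine these inequalities we need two lemmas. Fix an integer $q\ge2$ and $0\le\gamma<1$, and put
$$\alpha=\frac1{1-\gamma},\qquad c=\max_{1\le m\le q}\Big(m^{-\gamma}-\frac1m\Big)>0 .$$
The first lemma is the reason why only integers $m$ enter $\mu_q$. Uniform distributions are extremal in a similar way in the entropy inequalities of \cite{HT}.

\begin{lem}\label{one}
Every probability vector $(\pi_1,\dots,\pi_q)$ satisfies
$$\sum_{j=1}^q\Big(\frac{\pi_j}{\pi_j+c}\Big)^\alpha\le1 .$$
\end{lem}

\begin{proof}
Let $\eta(t)=(t/(t+c))^\alpha$, and let $\pi$ maximize $\sum_j\eta(\pi_j)$. Suppose that $\pi$ has two positive entries $a<b$. Moving mass between them shows that
$$\eta'(a)=\eta'(b),\qquad \eta''(a)+\eta''(b)\le0 .$$
For $t>0$ we have
$$\eta'(t)=\alpha c\,t^{\alpha-1}(t+c)^{-\alpha-1},\qquad
\frac{\eta''(t)}{\eta'(t)}=\frac{\alpha-1}{t}-\frac{\alpha+1}{t+c}.$$
Put $y=\ln(b/a)$ and $z=\ln((b+c)/(a+c))$, so that $y>z>0$. The equation $\eta'(a)=\eta'(b)$ reads $(\alpha-1)y=(\alpha+1)z$. Call this positive number $\lambda$. Since $(b-a)(1/a+1/b)=2\sinh y$, and likewise for $z$,
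\begin{align*}
(b-a)\,\frac{\eta''(a)+\eta''(b)}{\eta'(a)}
&=2(\alpha-1)\sinh y-2(\alpha+1)\sinh z\\
&=2\lambda\Big(\frac{\sinh y}{y}-\frac{\sinh z}{z}\Big)>0,
\end{align*}
a contradiction. So $\pi$ is uniform on some $m\le q$ letters, and the sum equals $m(1+cm)^{-\alpha}$. This is at most $1$, because $1+cm\ge m^{1-\gamma}$ by the choice of $c$.
\end{proof}

The second lemma extends the first to any number of coordinates, with arbitrary dependence among them.

\begin{lem}\label{many}
Let $p$ be a distribution on $\Omega_U$, where all $|\Omega_i|\le q$. For $x$ in its support put
$$W_p(x)=\sum_{T\subseteq U}\frac{c^{|T|}}{p(x_T)} .$$
Then the sum of $W_p(x)^{-\alpha}$ over the support is at most $1$.
\end{lem}

\begin{proof}
We use induction on $|U|$. The sum equals $1$ when $U$ is empty. Otherwise write $x=(a,x')$, where $a$ is the first coordinate. Let $\pi$ be the law of $a$, let $p'$ be the law of $x'$, and let $p^a$ be the law of $x'$ given $a$. Sorting the sets $T$ by whether they contain the first coordinate gives
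$$W_p(x)=W_{p'}(x')+\beta\, W_{p^a}(x'),\qquad \beta=c/\pi_a .$$
By the convexity of $t\mapsto t^{-\alpha}$,
$$W_p(x)^{-\alpha}\le(1+\beta)^{-\alpha}\,
\frac{W_{p'}(x')^{-\alpha}+\beta\, W_{p^a}(x')^{-\alpha}}{1+\beta}.$$
Fix $a$ and sum over the support of $p^a$, which lies in that of $p'$. By the induction hypothesis for $p'$ and $p^a$, the result is at most $(1+\beta)^{-\alpha}=(\pi_a/(\pi_a+c))^\alpha$. Now sum over $a$ and apply Lemma \ref{one}.
\end{proof}

\begin{thm}\label{upperF}
For all $2\le q\le\infty$, $n\ge1$ and $k\ge0$ we have
$$F_q(n,k)\le2^{n\mu_q(k/n)} .$$
\end{thm}

\begin{proof}
Each scheme has finite alphabets and $\mu_q\le\mu_\infty$, so we may assume that $q$ is finite. Fix $0\le\gamma<1$. Write $W_U$ for the function of Lemma \ref{many} attached to the marginal of $p_0$ on $U$. Multiply the inequality of Proposition \ref{kraftF} by $c^{|T|}/p_0(x_T)$ and sum over all $T\subseteq E$. For every $x$ in the support of $p_0$ this gives
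\begin{equation}\label{summed}
\sum_U p_0(x_U)\,W_U(x_U)\le(1+c)^n,
\end{equation}
the sum being over all maximal forbidden sets.

Now draw $x$ from $p_0$, and let $H\le k$ be the entropy of $x_U$. By Lemma \ref{many} and Gibbs' inequality, $\alpha\,\Ex\log W_U(x_U)\ge H$. Hence, by Jensen's inequality,
$$\log\Ex\big[p_0(x_U)W_U(x_U)\big]\ge-H+(1-\gamma)H\ge-\gamma k .$$
Taking expectations in \eqref{summed}, the number of sets $U$ is at most $2^{\gamma k}(1+c)^n$. Here $\log(1+c)=\max_{m\le q}\ell_m(\gamma)$. The bound extends to $\gamma=1$ by continuity, and we minimize over $\gamma$.
\end{proof}

The choice $\gamma=1$ gives $F_q(n,k)\le2^k$, which we again call the trivial bound. The choice $\gamma=0$ gives $F_q(n,k)\le(2-1/q)^n$ for all $k$.

For linear codes, duality exchanges the two kinds of sets. In general we need a separate argument for authorized sets. It develops the Fourier analytic idea of \cite{BGK}, whose threshold bound is the case where every $X$ below omits a single party of $Y$.

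\begin{thm}\label{kraftA}
Let $q_i=|\Omega_i|$. In a perfect scheme, every $Y\subseteq E$ satisfies
$$\sum_{X\subseteq Y}\ \prod_{i\in Y\setminus X}\frac1{q_i}\le1,$$
where $X$ runs over minimal authorized sets.
\end{thm}

\begin{proof}
We may assume that $Y$ is authorized. For $T\subseteq Y$ let $f_T$ be the function $z\mapsto p_0(z)-p_1(z)$ on $\Omega_T$, and let $g_T$ be the function $x\mapsto f_T(x_T)$ on $\Omega_Y$. Norms and inner products are taken for the counting measure on the domain of the function. Note that $f_Y\neq0$.

Let $X,X'\subseteq Y$ be distinct minimal authorized sets, and pick $i\in X\setminus X'$. The function $g_{X'}$ does not depend on $x_i$. The sum of $g_X$ over $x_i$ is zero, because $X\setminus\{i\}$ is forbidden. So $g_X$ and $g_{X'}$ are orthogonal.

Summing along the fibres of the projection $\Omega_Y\to\Omega_X$ gives
$$\langle f_Y,g_X\rangle=\|f_X\|^2,\qquad \|g_X\|^2=\|f_X\|^2\prod_{i\in Y\setminus X}q_i .$$
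Since $X$ is authorized, $f_Y$ does not take both signs on any one fibre. Therefore $\|f_X\|^2\ge\|f_Y\|^2$. Bessel's inequality now yields
$$\|f_Y\|^2\ge\sum_X\frac{\langle f_Y,g_X\rangle^2}{\|g_X\|^2}
\ge\|f_Y\|^2\sum_X\prod_{i\in Y\setminus X}\frac1{q_i},$$
as claimed.
\end{proof}

We now average over $Y$. This way of passing from a base $q$ to the base $2-1/q$ is taken from monotone local search \cite{FGLS}. We also use a consequence of Chebyshev's inequality: an integer valued random variable of variance at most $\sigma^2$ takes its most likely value with probability at least
\begin{equation}\label{mode}
\frac{3}{16\sigma+4}.
\end{equation}
For a binomial variable with $n\ge1$ trials this is at least $1/(4\sqrt n)$.

\begin{cor}\label{upperA}
A perfect scheme has at most $\prod_i(2-1/q_i)$ minimal authorized sets. For every integer $q\ge2$ we also have $A_q(n,w)\le q^{n-w}$, and if $1\le w\le(1-1/q)n$ then
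$$A_q(n,w)\le6\sqrt{1+w/q}\,\binom nw\Big(1-\frac1q\Big)^w .$$
\end{cor}

\begin{proof}
Put each $i$ in $Y$ independently with probability $\theta_i=q_i/(2q_i-1)$. Since $1-\theta_i+\theta_i/q_i=\theta_i$, every minimal authorized set contributes $\prod_{i\in E}\theta_i$ to the expectation of the sum in Theorem \ref{kraftA}. This proves the first bound. For the second, take $Y=E$.

For the third, let $t=\lfloor w/(q-1)\rfloor$ and $\nu=w+t\le qw/(q-1)\le n$. Each set of size $\nu$ contains at most $q^t$ minimal authorized sets of size $w$. By double counting,
$$A_q(n,w)\le\binom nw q^t\Big/\binom \nu w=\frac1P\binom nw\Big(1-\frac1q\Big)^w,$$
where $P$ is the probability that a binomial variable with parameters $\nu$ and $1/q$ equals $t$. The value $t$ is a mode, because $\nu+1-q\le qt\le\nu+1$. The variance is at most $w/q$, so \eqref{mode} gives $1/P\le6\sqrt{1+w/q}$.
\end{proof}

These bounds can be read as lower bounds on resources. We record first that, for $0<\gamma<1$ and $t>0$,
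\begin{equation}\label{deriv}
\frac{d}{dt}\big(t^{-\gamma}-t^{-1}\big)=t^{-2}\big(1-\gamma t^{1-\gamma}\big).
\end{equation}
Thus $t^{-\gamma}-t^{-1}$ increases up to $t=\gamma^{-1/(1-\gamma)}$ and decreases afterwards.

\begin{cor}
Let $0<\varepsilon<1$. A perfect scheme with at least $2^{(1-\varepsilon)n}$ maximal forbidden sets has randomness at least $(\frac12\log\frac1\varepsilon-2)n$, whatever its alphabets. A perfect scheme with that many maximal forbidden sets, or that many minimal authorized sets, has an alphabet of size at least $1/(2\varepsilon)$.
\end{cor}

\begin{proof}
Take $\gamma=\varepsilon$ in Theorem \ref{upperF}, and put $y=\varepsilon\ln(1/\varepsilon)$. By \eqref{deriv}, the maximum of $t^{-\gamma}-t^{-1}$ occurs at some $t\ge1/\gamma$, so it is at most $\gamma^\gamma=e^{-y}$. As $1+e^{-y}\le2e^{-y/2+y^2/8}$, the randomness $k$ satisfies
$$1-\varepsilon\le\frac{\varepsilon k}{n}+1-\frac\varepsilon2\log\frac1\varepsilon+\frac{y^2}{8\ln2}.$$
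The first claim follows because $y^2\le\varepsilon$. The second follows from $2^{1-\varepsilon}\le2-1/q$, where $q$ is the largest alphabet size.
\end{proof}

\section{Lower bounds}
We use three standard constructions \cite{Br,BL}. In the first, we are given vectors $h_1,\dots,h_n$ and $v\ne0$ in $\F_Q^d$. To share $s\in\{0,1\}$, the dealer picks $z$ uniformly subject to $z\cdot v=s$ and gives $z\cdot h_i$ to party $i$. A set is authorized if its vectors span $v$, and is forbidden otherwise. The randomness is at most $(d-1)\log Q$.

The other two combine several schemes. In their {\bf disjunction}, the bit $s$ is shared independently in each of them. A set is then forbidden exactly when it is forbidden in each, and the randomness is at most the sum of those of the components. In their {\bf conjunction}, $s$ is split uniformly as a sum of bits modulo $2$, and each scheme shares one of these bits. A set is then authorized exactly when it is authorized in each. Both operations preserve perfectness and multiply the alphabet sizes.

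For an integer $m\ge2$ with factorization $m=Q_1\cdots Q_r$ into coprime prime powers, put
$$\kappa_m=\prod_{j=1}^r\prod_{i\ge1}(1-Q_j^{-i})>0 .$$
When $r=1$, the next result is the random coding argument of \cite{AB}. Combining several fields extends it to every alphabet size.

\begin{prop}\label{random}
Let $m\ge2$. There are perfect schemes on $n$ parties, with alphabets of size $m$, of each of the following kinds.
\begin{enumerate}
\item[(i)] For $0\le u\le n$, one with randomness at most $u\log m$ and with at least $\kappa_m\binom nu(1-1/m)^{n-u}$ maximal forbidden sets.
\item[(ii)] For $1\le w\le n$, one with at least $\kappa_m\binom nw(1-1/m)^w$ minimal authorized sets of size $w$.
\end{enumerate}
\end{prop}

\begin{proof}
For each $j$ fix a nonzero $v^j\in\F_{Q_j}^d$, and choose all vectors $h_i^j\in\F_{Q_j}^d$ uniformly and independently. This defines $r$ schemes. It suffices to bound the expected counts.

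(i) Take $d=u+1$ and form the disjunction. Let $|U|=u$. With probability at least $\kappa_m$, the vectors $v^j$ and $h_i^j$, $i\in U$, form a basis for every $j$. Then $U$ is forbidden, and its vectors span a hyperplane $H_j$ for each $j$. For $i\notin U$, the set $U\cup\{i\}$ is authorized unless $h_i^j\in H_j$ for all $j$. This exception has probability $1/m$, independently for the $n-u$ parties outside $U$. So $U$ is maximal forbidden with probability at least $\kappa_m(1-1/m)^{n-u}$.

(ii) Take $d=w$ and form the conjunction. Let $|X|=w$. With probability at least $\kappa_m$, the vectors $h_i^j$, $i\in X$, form a basis for every $j$. Condition on this event and write $v^j=\sum_{i\in X}a_i^jh_i^j$. The vectors $a^j$ are independent, and each is uniform among the nonzero vectors. The set $X$ is authorized, and it is minimal if the supports of the $a^j$ cover $X$. For unrestricted uniform vectors, covering has probability $(1-1/m)^w$. Replacing each zero vector by a uniform nonzero one can only increase that probability.
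\end{proof}

\begin{cor}\label{lowerA}
For all integers $q\ge2$ and $n\ge1$ we have
$$A_q(n)\ge\frac{\kappa_q}{4\sqrt n}\Big(2-\frac1q\Big)^n .$$
\end{cor}

\begin{proof}
The numbers $\binom nw(1-1/q)^w$ sum to $(2-1/q)^n$ and are proportional to binomial probabilities. Apply \eqref{mode} to the largest, and then Proposition \ref{random}(ii). If the largest has $w=0$, use $A_q(n)\ge1$ instead.
\end{proof}

Corollaries \ref{upperA} and \ref{lowerA} prove \eqref{mainA}. To reach the exponent in \eqref{mainF} we may need two alphabet sizes at once.

\begin{thm}\label{lowerF}
For every integer $q\ge2$ there is $b_q>0$ such that
$$F_q(n,k)\ge\frac{b_q}{n}\,2^{n\mu_q(k/n)}$$
for all $n\ge1$ and $k\ge0$. Moreover, $\frac1n\log F_\infty(n,Rn)\to\mu_\infty(R)$ for every fixed $R\ge0$.
\end{thm}

\begin{proof}
Let $R=k/n$ and $L=\max_{m\le q}\ell_m$, and let $\gamma\in[0,1]$ minimize $\gamma R+L(\gamma)$. Put
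$$\rho_m=\frac{m^{-\gamma}}{1-1/m+m^{-\gamma}},\qquad R_m=\rho_m\log m=-\ell_m'(\gamma).$$

We claim that for all $m\le q$ and $0\le n'\le n$ there is a scheme on $n'$ parties, with alphabets of size $m$ and randomness at most $n'R_m$, which has at least
\begin{equation}\label{piece}
b\,n^{-1/2}\,2^{n'(\gamma R_m+\ell_m(\gamma))}
\end{equation}
maximal forbidden sets. Here $b\in(0,1]$ depends only on $q$.

If $m=1$ or $n'=0$, constant shares give one maximal forbidden set, which is enough. Otherwise apply Proposition \ref{random}(i) with $u=\lfloor\rho_mn'\rfloor$. Writing $P$ for the binomial law with parameters $n'$ and $\rho_m$, we have
$$\binom{n'}u\Big(1-\frac1m\Big)^{n'-u}=2^{n'\ell_m(\gamma)}\,m^{\gamma u}\,P(u),\qquad
m^{\gamma u}\ge\frac1m\,2^{\gamma n'R_m}.$$
One of $u$ and $u+1$ is a mode of $P$. Also $\rho_m\le2/3$, so $u<n'$ and
$$\frac{P(u)}{P(u+1)}=\frac{(u+1)(1-\rho_m)}{(n'-u)\rho_m}\ge1-\rho_m\ge\frac13 .$$
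Thus $P(u)\ge1/(12\sqrt n)$ by \eqref{mode}, and the claim follows.

Call $m$ active if $\ell_m(\gamma)=L(\gamma)$. Some active $m$ has $R_m\le R$. For $\gamma<1$ this holds because the right derivative of the minimized function is nonnegative, and for $\gamma=1$ we can take $m=1$. If $\gamma>0$, the left derivative likewise gives an active $m'$ with $R_{m'}\ge R$. If $\gamma=0$, put $m'=m$. In every case there is $\theta\in[0,1]$ such that $\bar R=\theta R_m+(1-\theta)R_{m'}$ satisfies
$$\bar R\le R,\qquad \gamma\bar R=\gamma R .$$

Split the parties into groups of sizes $n_1=\lceil\theta n\rceil$ and $n_2=n-n_1$. Use the claim with $m$ on the first group and with $m'$ on the second, and form the disjunction. Since $0\le R_m\le R_{m'}\le\log q$,
$$n\bar R-\log q\le n_1R_m+n_2R_{m'}\le n\bar R\le k .$$
So the randomness is at most $k$. The maximal forbidden sets are the unions of one such set from each group. By \eqref{piece}, their number is at least $b^2(qn)^{-1}2^{n(\gamma R+L(\gamma))}$, as required.

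For the last statement, by Theorem \ref{upperF} it suffices to show that the increasing limit $\mu$ of $\mu_q(R)$ is at least $\mu_\infty(R)$. The sets
$$\{\gamma\in[0,1]:\ \gamma R+\max_{m\le q}\ell_m(\gamma)\le\mu\}$$
are nonempty, compact and nested. A common point of them gives $\mu_\infty(R)\le\mu$.
\end{proof}

\section{Tabulating the exponent}
\subsection{Exact values}
Two of our upper bounds are met with equality on infinite families. The second construction below uses a $(q-1)$-out-of-$q$ scheme for one bit with alphabets of size $q$. Such schemes are known for every $q$ \cite{Bo}, and we include a short construction.

\begin{prop}
Let $q\ge2$ be an integer. If $m$ and $t$ are integers with $2\le m\le q$ and $0\le t\le n/m$, then $F_q(n,t\log m)=m^t$. If $(1-1/q)n\le w\le n$, then $A_q(n,w)=q^{n-w}$.
\end{prop}

\begin{proof}
The upper bounds are the trivial bound and Corollary \ref{upperA}.

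For the first value, form $t$ blocks of parties, each indexed by $\mathbb Z_m$. In each block draw an independent uniform $z\in\mathbb Z_m$ and give $z+as$ to party $a$. Give $s$ to all remaining parties. The randomness is $t\log m$, and a maximal forbidden set consists of one party from each block.

For the second, index $q$ parties by $a\in\F_{Q_1}\times\dots\times\F_{Q_r}$, where $q=Q_1\cdots Q_r$. The $j$th scheme shares a bit $s_j$ by choosing $x_a\in\F_{Q_j}$ uniformly subject to
$$\sum_ax_a=0,\qquad\sum_aa_jx_a=s_j .$$
If all absent parties have $a_j=e$, the others compute $s_j=\sum_a(a_j-e)x_a$. Suppose instead that two absent parties $a,a'$ have $a_j\ne a'_j$. Adding $(a_j-a'_j)^{-1}$ to $x_a$ and subtracting it from $x_{a'}$ is a bijection from the sharings of $0$ to those of $1$. So the parties present form a forbidden set. In the conjunction of these $r$ schemes, a set is therefore authorized exactly when at most one party is absent.

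Now $q(n-w)\le n$. Take the conjunction of $n-w$ copies of this scheme on disjoint blocks and of a one-party scheme for each remaining party. A minimal authorized set omits exactly one party from each block.
\end{proof}

\subsection{The trivial bound}
For binary linear codes of fixed rate above $1/2$, only a vanishing fraction of the codewords can be minimal \cite{A}. For general schemes the critical rate is as follows.

\begin{prop}
We have $\mu_2(R)=R$ if and only if $R\le1/2$. For $3\le q\le\infty$ we have $\mu_q(R)=R$ if and only if $R\le\frac13\log3$.
\end{prop}

\begin{proof}
Each $\ell_m$ is convex, with $\ell_m(1)=0$ and $\ell_m'(1)=-(\log m)/m$. For $1/2\le\gamma\le1$ we have $\gamma4^{1-\gamma}\ge1$, so by \eqref{deriv} only $m\le4$ matters near $\gamma=1$. The convex function minimized in the definition of $\mu_q$ thus has value $R$ at $\gamma=1$, and left derivative
$$R-\max_{m\le\min(q,4)}\frac{\log m}{m}.$$
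Its minimum is $R$ exactly when this derivative is nonpositive.
\end{proof}

At the rate $\frac13\log3$, the exact construction above with $m=3$ has as its maximal forbidden sets the maximal independent sets of a union of triangles. This is the extremal graph of Moon and Moser \cite{MM}.

\subsection{Linear schemes}
Call a scheme {\bf linear} if the $\Omega_i$ are vector spaces over one finite field and each $p_s$ is uniform on an affine subspace of their product. If $q$ is a prime power, the schemes behind Corollary \ref{lowerA} are linear. If it is not, a linear scheme with all $|\Omega_i|\le q$ has all $|\Omega_i|\le q-1$. By Corollary \ref{upperA} it then has exponentially fewer than $A_q(n)$ minimal authorized sets. For forbidden sets there is a gap even with no restriction on the alphabets.

\begin{prop}
Let $m\ge6$ be an integer that is not a prime power. Choose $\gamma\in(0,1/2)$ with $\gamma m^{1-\gamma}=1$, and put $R=-\ell_m'(\gamma)$. There is $\delta>0$ such that every perfect linear scheme on $n$ parties with randomness at most $Rn$ has at most $2^{n(\mu_\infty(R)-\delta)}$ maximal forbidden sets.
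\end{prop}

\begin{proof}
Such a $\gamma$ exists by the intermediate value theorem. By \eqref{deriv}, there is $\delta>0$ with $\ell_j(\gamma)\le\ell_m(\gamma)-\delta$ for all integers $j\ne m$. The convex function $t\mapsto tR+\ell_m(t)$ has its minimum at $\gamma$. Hence $\mu_\infty(R)=\gamma R+\ell_m(\gamma)$.

Uniform distributions on affine subspaces stay of that form when a share is deleted or conditioned on. For a linear scheme, every law $\pi$ met in the proof of Lemma \ref{many} is therefore uniform on $j$ letters for some $j\ne m$. The conclusion of Lemma \ref{one} holds for these laws with $c$ replaced by $\max_{j\ne m}(j^{-\gamma}-1/j)$. With this constant, the proof of Theorem \ref{upperF} gives the bound $2^{n(\gamma R+\ell_m(\gamma)-\delta)}$.
\end{proof}

For $m=6$ the rate is about $1.10$ bits per party.

\subsection{Table of $\mu_\infty(R)$}
Table 1 lists the first ranges of $R$ on which a single alphabet size $m$ attains $\mu_\infty$. On such a range,
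$$\mu_\infty(R)=h(\rho)+(1-\rho)\log\Big(1-\frac1m\Big),\qquad\rho=\frac{R}{\log m},$$
where $h$ is the binary entropy function. Between consecutive ranges $\mu_\infty$ is affine, and the construction mixes the sizes $m$ and $m+1$. The endpoints were found by solving $\ell_m(\gamma)=\ell_{m+1}(\gamma)$ numerically. They are rounded, and no proof depends on them.

\begin{table}[ht]
\begin{center}
\small
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$m$ & 3 & 4 & 5 & 6 & 7\\
\hline
$R$ & 0.53--0.67 & 0.71--0.85 & 0.90--1.00 & 1.05--1.13 & 1.18--1.24\\
\hline
$\mu_\infty(R)$ & 0.53--0.65 & 0.67--0.75 & 0.77--0.80 & 0.82--0.84 & 0.85--0.87\\
\hline
\end{tabular}
\end{center}
\caption{The optimal alphabet size with $R$ bits of randomness per party}
\end{table}

\section{Conclusion and open problems}
We have carried the extremal problem for minimal codewords over to all perfect secret sharing schemes, and solved it up to polynomial factors for every fixed bound on the alphabets. Random linear codes are the building blocks of schemes with the optimal exponent, but in general several fields have to be combined.

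Three questions are left open. We do not know the exact order of $A_q(n)$ for $q\ge3$, though we expect the lower bound in \eqref{mainA} to give it. Theorem \ref{kraftA} involves alphabet sizes and not entropies, and we have no sharp analogue of \eqref{mainF} for minimal authorized sets. Finally, our constructions for composite $q$ use a small secret. When $q$ is not a prime power, we do not know the exponent for ideal schemes, in which the secret also takes $q$ values.

\end{document}
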